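# The Price of Declined Invitations in Networked Housing Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies housing markets on directed networks in which agents may withhold the invitations they could send and may decline, unobserved, the invitations they receive. Zhang and Tang raised the second manipulation when extending Top Trading Cycle with Diffusion from trees to graphs. We measure its cost for a community of $n$ agents within distance $d\ge 3$ of the organizer. Members rank the community's houses uniformly at random and above all others. The remaining agents, called bystanders, have arbitrary preferences.

If invitations cannot be declined, a simple mechanism leaves only $O(d\log n)$ members without a swap in expectation. If they can, and the population is large enough, every individually rational and truthful mechanism leaves $\Omega(\min\{n,\sqrt{nd}\})$ members without a swap on some tree, even if it is randomized. A new mechanism, tuned to $n$ and $d$, matches this bound within a factor $O(\sqrt{\log n})$ on all directed networks. The same bounds hold for the average rank. In an infinite population, every such mechanism fails a constant share of arbitrarily large communities at depth at most three, with boundedly many bystanders.

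## 1 Introduction

Many markets reallocate indivisible goods without money, from student rooms to donor kidneys. Their standard model is the housing market of Shapley and Scarf [1974], and its standard solution is Top Trading Cycle (TTC).

Such markets often grow by referral. An agent may then keep a rival out by not inviting her, and no individually rational mechanism is both strategy-proof and Pareto efficient [Kawasaki et al., 2021]. Zhang and Tang [2023] therefore compare mechanisms by the number of swaps and by the improvement in rank. They propose Top Trading Cycle with Diffusion (TTCD) for trees.

They also point to an obstacle beyond trees: an agent with several inviters can choose which invitations to accept. Their formal definition of strategy-proofness does not cover this choice, but their version of TTCD for graphs amends a rule in response to one instance of it. This leaves a natural question. How well can any mechanism do on their two criteria if declining an invitation must never pay?

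We answer the question up to a factor $O(\sqrt{\log n})$ for a random community of size $n$ and depth $d\ge3$ surrounded by arbitrary bystanders. Declined invitations are assumed invisible to the organizer, and all mechanisms below are individually rational and truthful in this wider sense.

- If the population has at least $(d-1)n$ agents, every mechanism leaves an expected $\frac12\min\{n,\sqrt{n(d-2)}\}$ or more members without a swap on some tree (Theorem 2). The mechanism may use lotteries and names, may know $n$ and $d$, and need not resemble TTC.
- Serving small communities harms large ones. In an infinite population, no mechanism makes the worst-case share of swapping members tend to one, even at depth three. A deterministic anonymous mechanism cannot guarantee a single swap (Corollary 1).
- A mechanism based on a random coloring, with the number of colors tuned to $n$ and $d$, leaves $O(\sqrt{nd\log n})$ members without a swap on every directed network (Theorem 3).

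Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 examines existing mechanisms and states the lower bounds. Section 5 presents the new mechanism, Section 6 compares the guarantees, and Section 7 lists open questions. The longer proofs are in the Appendix.

## 2 Literature Review

Shapley and Scarf [1974] introduced housing markets and attributed TTC to Gale. Roth [1982] proved that TTC makes truthful ranking a dominant strategy, and Ma [1994] characterized it. Frieze and Pittel [1995] and Knuth [1996] analyzed it under uniformly random preferences.

Invitation incentives were first studied for auctions [Li et al., 2017]. In housing markets, Zheng et al. [2020] and Kawasaki et al. [2021] showed that they conflict with efficiency. The latter also gave the modified TTC for trees and identified multiple invitation paths as a source of incompatibility. You et al. [2022] added vacant houses. Yang et al. [2022] and Song et al. [2025] treated general networks under weakened notions of stability and optimality.

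These impossibility results are the closest predecessors of ours. They use a few agents to rule out an exact property. Our proof also sets an inviter's guarantee against an invitee's, but it uses declined invitations to make such conflicts add up. We know of no earlier bound on the cost of declined invitations.

Three further ideas are borrowed. Letting either endpoint delete a link is standard in network formation [Jackson and Wolinsky, 1996]. The invariance of lotteries used in Lemma 1 goes back to Gibbard [1977]. Random partitions have been used to remove incentives in peer selection [Alon et al., 2011] and kidney exchange [Ashlagi et al., 2010].

## 3 Model and Preliminaries

There is an organizer $o$ and a finite or countable *population* of potential agents. Agent $i$ owns house $h_i$, and $H_X$ denotes the houses of a set $X$ of agents.

A *network* $G$ is a finite directed graph on $o$ and a set $N$ of agents, all reachable from $o$. An arc $(i,j)$ is an invitation sent by $i$ and taken up by $j$. A *market* $(G,\succ)$ also gives each $i\in N$ a strict order $\succ_i$ on $H_N$. Agent $i$ *wants* $h$ if $h\succ_i h_i$. She *swaps* if she receives a house other than $h_i$, and otherwise she *stays*.

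**Definition 1.** A *mechanism* maps every market to a lottery over bijections from $N$ to $H_N$.

An agent *withholds* invitations by deleting arcs that leave her, and *declines* invitations by deleting arcs that enter her. Agents who become unreachable drop out, and their houses are removed from all orders. The mechanism sees only the resulting market. Thus a declined invitation leaves no record, like an unused referral link.

### 3.1 Properties

**Definition 2 (Individual Rationality).** A mechanism is *individually rational* (IR) if, with probability one, each agent stays or receives a house she wants.

A deviation by agent $i$ is *unprofitable* if, for every house $h$, it does not raise her probability of receiving $h$ or better under $\succ_i$. Equivalently, it does not raise her expected utility for any utility function consistent with $\succ_i$.

**Definition 3 (Strategy-proof and Refusal-proof).** A mechanism is *strategy-proof* (SP) if, in every market, every deviation by one agent that combines misreporting her order with withholding is unprofitable. It is *refusal-proof* (RP) if this remains true when she may also decline.

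An agent who disconnects herself keeps her house. Our lower bounds never require declining an invitation of the organizer. A mechanism is *anonymous* if renaming the agents, together with their houses, only renames the outcome.

### 3.2 Performance Criteria

**Definition 4 (Instance).** An *instance* of size $n\ge2$ consists of a network, a *community* $C\subseteq N$ of $n$ *members*, and fixed orders for the *bystanders* $N\setminus C$. Each member ranks $H_C$ in an independent, uniformly random order, followed by the other houses in a fixed order. The *depth* is the largest distance from $o$ to a member.

For example, the members may be those who wish to move within one city on a platform that serves several. The case $C=N$ is the usual uniformly random market.

Let $S$ be the expected number of members who stay. Let $R$ be the expected average rank of the houses that members receive, with rank 1 the best. The two criteria of Zhang and Tang [2023], applied to the community, are the number of swaps $n-S$ and the average improvement $(n+1)/2-R$.

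We need one more quantity. Choose an ordered pair $(i,j)$ of distinct members uniformly at random, and let $i$ move $h_j$ to the top of her order. Let $q$ be the probability that she then receives $h_j$.

**Lemma 1.** *Suppose a mechanism is IR and misreporting an order is unprofitable. Then on every instance of size $n$,*

$$\text{(a)}\quad \frac S2\le R\le S,\qquad\qquad \text{(b)}\quad q\ge\frac12\Big(\frac1S-\frac1n\Big).$$

By (a), bounds on $S$ settle both criteria. We write $\eta_n=1+\frac12+\dots+\frac1n$.

## 4 Existing Mechanisms and Impossibility Results

### 4.1 Top Trading Cycle

In TTC, every remaining agent points to the owner of her best remaining house. Agents on cycles trade and leave, and the step repeats. On a fixed set of agents, TTC is IR and misreporting is unprofitable [Roth, 1982]. For $s$ agents with independent uniform orders, the expected sum of ranks is $(s+1)\eta_s-s$ [Knuth, 1996].

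**Lemma 2.** *In an instance of size $n$, run TTC on a fixed set $P$ of agents. The expected number of members in $P$ who stay is at most $2\eta_n$.*

*Proof.* A member always points to a member, so no cycle contains both members and bystanders. The $s=|P\cap C|$ members therefore trade as they would in TTC on $P\cap C$, where their orders are independent and uniform. The case $s\le1$ is trivial. Otherwise their expected average rank is at most $\eta_s$ by Knuth's formula, and Lemma 1(a) applies. ∎

### 4.2 Layered Top Trading Cycle

*Layered TTC* runs TTC separately among the agents at each distance from $o$. It rests on an observation also used by Yang et al. [2022]: withholding by $i$ preserves all distances that are at most her own, and shortens no distance. Her layer is therefore unchanged, so Layered TTC is IR and SP. By Lemma 2, it guarantees

$$S\le 2d\,\eta_n$$

at depth at most $d$. Bystanders and withholding alone thus cost little in a shallow network. Layered TTC is not RP, because an agent can decline an invitation to join a deeper layer.

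### 4.3 Top Trading Cycle with Diffusion

TTCD lets agents point to ancestors and descendants, subject to rules that settle competition between them. No extension of it to graphs is both IR and RP.

**Example 1.** Take the arcs $(o,1),(1,2),(2,3),(1,3)$ and the orders

$$h_3\succ_1h_1\succ_1h_2,\qquad h_3\succ_2h_2\succ_2h_1,\qquad h_2\succ_3h_1\succ_3h_3.$$

If agent 1 withholds $(1,2)$, the network is a line on which TTCD gives her $h_3$. If agent 3 declines $(1,3)$, the network is a line on which TTCD gives her $h_2$. An RP extension must give both agents these houses in the full network. Agent 2 is left with $h_1$, which violates IR. The same example applies to the modified TTC.

### 4.4 Impossibility Results

The lower bounds use one family of trees.

**Definition 5 (Tower).** Let $t\ge0$ and $n,m\ge2$. A *$(t,n,m)$-tower* is an instance with the following network.

1. The organizer invites one agent $v_0$.
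2. For $j=1,\dots,t$, agent $v_{j-1}$ invites a set $K_j$ of $n-1$ new agents, one of whom is $v_j$.
3. Agent $v_t$ invites the community, which consists of $m$ new agents.

A tower has depth $t+2$ and $1+t(n-1)$ bystanders. A tower with $t=0$ is a *star*.

**Theorem 1.** *Let $t\ge1$ and $n,m\ge2$, and let the population have at least $1+t(n-1)+m$ agents. Suppose an IR and RP mechanism has $S\le\beta$ on every $(j,n,n)$-tower with $0\le j<t$. Then on some $(t,n,m)$-tower,*

$$\frac Sm\ \ge\ \frac t2\Big(\frac1\beta-\frac1n\Big).$$

The reason is that a member $w$ might have declined an invitation from $v_{j-1}$. Had she taken it up, $v_j$ could have withheld all her own invitations and competed for $h_w$ in the community $K_j\cup\{w\}$. If the mechanism serves that community well, Lemma 1(b) gives $v_j$ a substantial chance of winning $h_w$. The proof shows that $w$ must stay with a probability that covers all $t$ of these chances together.

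**Theorem 2.** *Let $n\ge2$ and $d\ge3$, and let the population have at least $(d-1)n$ agents. For every IR and RP mechanism there is an instance on a tree, of size $n$ and depth at most $d$, with*

$$S\ge\tfrac12\min\big\{n,\sqrt{n(d-2)}\big\},\qquad R\ge\tfrac14\min\big\{n,\sqrt{n(d-2)}\big\},\qquad n-S\le\frac{2n^2}{d-2}.$$

The bound in Theorem 1 does not shrink as $m$ grows. This rules out asymptotic efficiency in the presence of bystanders.

**Corollary 1.** *Let the population be infinite. For every IR and RP mechanism there are constants $\delta>0$ and $b$ with the following property. For every $m\ge2$, some instance on a tree, with size $m$, depth at most 3 and at most $b$ bystanders, has $S\ge\delta m$. If the mechanism is deterministic and anonymous, one can take $\delta=1$.*

## 5 Colored Top Trading Cycle

In Layered TTC, an agent's position determines her trading partners, and she can manipulate her position. In the next mechanism, she can affect only whether she takes part.

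**Definition 6 (Colored TTC).** Given an integer $k\ge1$, the mechanism proceeds as follows.

1. Before any report, each agent in the population receives one of $k$ colors, independently and uniformly at random.
2. An agent is *eligible* if some directed path from $o$ to her contains no other agent of her color.
3. For each color, TTC is run among the eligible agents of that color.
4. All other agents stay.

One graph search per color finds the eligible agents.

As an example, take the arcs $(o,1),(o,2),(1,3),(1,4),(2,4),(2,5),(3,6)$. Let agents $1,3,4,5$ be red and agents $2,6$ be blue. Agent 4 is eligible through agent 2, whereas agent 3 is not eligible. TTC is run on $\{1,4,5\}$ and on $\{2,6\}$. If agent 4 declines $(2,4)$, she loses her eligibility. If agent 1 withholds $(1,3)$, the blue group changes but her own group does not.

### 5.1 Properties of Colored TTC

**Lemma 3.** *For every fixed coloring, Colored TTC is IR and RP.*

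*Proof.* IR is inherited from TTC. Fix an agent $i$, and let $P$ be the set of other eligible agents of her color. A path that makes another agent of this color eligible avoids $i$, so it uses no arc that $i$ can delete. Deleting arcs creates no paths. Hence $P$ is the same under every deviation of $i$.

If $i$ is not eligible after deviating, she stays, which is no gain by IR. If she is eligible after deviating, she was also eligible before. In both cases TTC is then run on $P\cup\{i\}$, where her true order is a best report. ∎

The coloring may therefore be made public.

**Theorem 3.** *On every instance of size $n$ and depth at most $d$, Colored TTC satisfies*

$$R\le S\le\frac{n(d-1)}k+2k\,\eta_n .$$

*For $k=\lceil\sqrt{nd/(2\eta_n)}\,\rceil$, this is at most $5\sqrt{nd\,\eta_n}$.*

*Proof.* A shortest path to a member contains at most $d-1$ other agents. Each has her color with probability $1/k$. So the expected number of ineligible members is at most $n(d-1)/k$.

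Given the coloring, the $k$ groups do not depend on preferences. By Lemma 2, each contributes at most $2\eta_n$ to $S$. Lemma 1(a) gives $R\le S$. For the stated $k$, the bound is at most $2\sqrt{2nd\,\eta_n}+2\eta_n$, which is at most $5\sqrt{nd\,\eta_n}$ because $\eta_n\le nd$. ∎

## 6 Evaluations

The table collects the worst-case bounds on $S$ for size $n$ and depth at most $d$, where $d\ge3$ and the population is infinite. All mechanisms are IR.

| Incentive requirement | Worst-case $S$ |
|---|---|
| Truthful orders only | at most $2\eta_n$ under TTC |
| SP | at most $2d\,\eta_n$ under Layered TTC |
| RP | at least $\frac12\min\{n,\sqrt{n(d-2)}\}$ for every mechanism, and at most $5\sqrt{nd\,\eta_n}$ under Colored TTC |
| RP, deterministic and anonymous | exactly $n$ for every mechanism |

At constant depth, declined invitations raise the best guarantee from at most logarithmic to about $\sqrt n$.

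Colored TTC also nearly attains the trade-off of Theorem 1. Take $k\ge\sqrt{nd}$ and put $\beta=3k\eta_n$. By Theorem 3, the mechanism has $S\le\beta$ at size $n$. As the community grows, the share of members who stay is asymptotically at most $(d-1)/k=3(d-1)\eta_n/\beta$. If $\beta\le n/2$, Theorem 1 forces a worst-case share of at least $(d-2)/(4\beta)$ on every IR and RP mechanism with the same guarantee at size $n$.

## 7 Conclusion

For a random community among arbitrary bystanders, unobserved refusals cost $\min\{n,\sqrt{nd}\}$ swaps, up to a factor $O(\sqrt{\log n})$. The loss appears on trees, because the mechanism cannot tell a tree from a network in which one agent has declined invitations.

Two questions remain open. The first is the $\sqrt{\log n}$ gap. The second concerns markets without bystanders. Theorem 3 covers them, but our lower bounds use bystanders whose houses no member wants, and we do not know whether a polynomial lower bound holds when $C=N$.

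## Appendix

### A.1 Proof of Lemma 1

Fix a member $i$ and the orders of all other agents. For $X\subseteq H_C\setminus\{h_i\}$, let $p(X)$ be the largest probability of receiving a house in $X$ that $i$ can obtain by reporting some order. By this definition, $p$ is monotone under inclusion and $p(X)\le\sum_{h\in X}p(\{h\})$. Since misreporting is unprofitable, every order that ranks $X$ above all other houses attains $p(X)$.

For $0\le r\le n-1$, put $u_r=1-\mathbb E\,p(X)$. The expectation is over a uniform member $i$, the other members' orders, and a uniform set $X$ of size $r$. Then

$$1=u_0\ge u_1\ge\dots\ge u_{n-1}\ge0,\qquad u_1=1-q,\qquad u_r\ge1-rq .$$

With probability $1/n$, member $i$ wants exactly $r$ houses. These form a uniform set, and by IR she stays exactly when she receives none of them. Likewise, her rank exceeds $r$ exactly when $h_i$ is outside her top $r$ houses and she receives none of those. Hence

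$$S=\sum_{r=0}^{n-1}u_r,\qquad R=\sum_{r=0}^{n-1}\Big(1-\frac rn\Big)u_r .$$

**(a)** Clearly $R\le S$. Both factors in the second sum are nonincreasing in $r$, so Chebyshev's sum inequality gives $R\ge\frac{n+1}{2n}S\ge S/2$.

**(b)** We have $S\ge\int_0^n\max\{0,1-xq\}\,dx$. If $q\ge1/n$, the integral is $1/(2q)$, so $q\ge1/(2S)$. If $q<1/n$, the integral is $n-qn^2/2>n/2$, so

$$q\ge\frac{2(n-S)}{n^2}\ge\frac{n-S}{nS}=\frac1S-\frac1n\ge0 .$$

Both cases give (b). ∎

### A.2 Proof of Theorem 1

We first determine the effect of one additional invitation.

**Lemma 4.** *Fix an IR and RP mechanism and a market $\mathcal M=(G,\succ)$. Let the agents be partitioned into $A$ and $D$, with distinct $z,v\in A$ and with $w\in D$. Assume the following.*

1. *Every arc entering $D$ from outside starts at $v$. No arc leaves $D$, and no arc starts at $w$.*
2. *No agent in $D$ wants a house in $H_A$.*
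3. *Agent $v$ wants $h_w$ and wants no house in $H_A$.*

*Let $\sigma$ be any order on $H_A\cup\{h_w\}$, and define two markets.*

- *The market $\mathcal B$ has agents $A\cup\{w\}$. Its arcs are those of $G$ within $A\cup\{o\}$, together with $(z,w)$. Agents in $A$ have their restricted orders, and $w$ has order $\sigma$.*
- *The market $\mathcal M^+$ is $\mathcal M$ with the arc $(z,w)$ added and a new order for $w$. She ranks first the houses she wants in $\mathcal M$, then $H_A\cup\{h_w\}$ according to $\sigma$, and then the rest.*

*Then*

$$\Pr_{\mathcal M^+}[w\text{ swaps}]\ \ge\ \Pr_{\mathcal M}[w\text{ swaps}]+\Pr_{\mathcal B}[v\text{ receives }h_w].$$

*Proof.* Let $X$ be the set of houses that $w$ wants in $\mathcal M$. By assumption 2, $X\subseteq H_D\setminus\{h_w\}$. In $\mathcal M^+$ she ranks $X$ on top, and she can produce $\mathcal M$ by declining $(z,w)$ and reporting $\succ_w$. By RP and IR,

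$$\Pr_{\mathcal M^+}[w\text{ receives a house in }X]\ge\Pr_{\mathcal M}[w\text{ swaps}].\tag{1}$$

Now let $v$ withhold all her arcs into $D$ in $\mathcal M^+$. By assumption 1, exactly the agents in $D\setminus\{w\}$ drop out. The order of $w$ restricts to $\sigma$, so the resulting market is $\mathcal B$. By RP,

$$\Pr_{\mathcal M^+}[v\text{ receives }h_w\text{ or better}]\ge\Pr_{\mathcal B}[v\text{ receives }h_w].$$

By assumption 3, every house that $v$ ranks at least as high as $h_w$ lies in $H_D$. Whenever $v$ receives such a house, some agent in $D$ receives a house in $H_A$, because the allocation is a bijection. By IR and assumption 2, that agent can only be $w$. Therefore

$$\Pr_{\mathcal M^+}[w\text{ receives a house in }H_A]\ge\Pr_{\mathcal B}[v\text{ receives }h_w].\tag{2}$$

The events on the left of (1) and (2) are disjoint, and $w$ swaps in both. Adding the two inequalities proves the lemma. ∎

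We now prove the theorem in three steps.

**Step 1: a random tower.** Fix $1+t(n-1)+m$ agents and a *default* order on their houses. Assign these agents uniformly at random to the positions of a $(t,n,m)$-tower with community $C$. For $0\le j\le t$, let

$$A_j=\{v_0\}\cup K_1\cup\dots\cup K_j,\qquad D_j=K_{j+1}\cup\dots\cup K_t\cup C .$$

Choose orders independently as follows, using the default order wherever nothing is specified.

- Agent $v_0$ ranks her own house first.
- For $j\ge1$, agent $v_j$ ranks $H_{D_j}$ first, then her own house, then the rest.
- Every other agent in $K_j$ ranks $H_{K_j\cup D_j}$ first, in uniformly random order.
- Every member ranks $H_C$ first, in uniformly random order.

Call this random market $\mathcal M$. Given the assignment and the bystanders' orders, it is a $(t,n,m)$-tower.

Fix a position $w$ in $C$. For $1\le j\le t$, let $Q_j=K_j\cup\{w\}$. Independently draw an order $\sigma_j$ on $H_{A_j}\cup\{h_w\}$ that ranks $H_{Q_j}$ first, uniformly at random, followed by the rest in default order.

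Let $\mathcal B_j$ be the market on $A_j\cup\{w\}$ that has the tower's arcs within $A_j\cup\{o\}$ and the arc $(v_{j-1},w)$. Agents in $A_j$ have their restricted orders, and $w$ has order $\sigma_j$.

**Step 2: the probabilities add up.** Fix all the random choices of Step 1, and put $\mathcal M_t=\mathcal M$. For $j=t,t-1,\dots,1$, apply Lemma 4 to $\mathcal M_j$ with

$$A=A_j,\quad D=D_j,\quad z=v_{j-1},\quad v=v_j,\quad \sigma=\sigma_j,$$

and put $\mathcal M_{j-1}=\mathcal M_j^+$.

We check the assumptions. The market $\mathcal M_j$ differs from $\mathcal M$ only in the arcs $(v_l,w)$ for $j\le l<t$ and in the order of $w$. Each added arc starts at $v_j$ or inside $D_j$, so assumption 1 holds. Under $\sigma_l$, agent $w$ wants only houses of $K_l$. Hence in $\mathcal M_j$ she wants only houses of $D_j$. The same is true of the other agents in $D_j$ by construction, so assumption 2 holds. Assumption 3 holds by the choice of $v_j$'s order. Finally, the market $\mathcal B$ of the lemma is exactly $\mathcal B_j$.

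Summing the $t$ inequalities and using $\Pr_{\mathcal M_0}[w\text{ swaps}]\le1$ gives

$$\Pr_{\mathcal M}[w\text{ stays}]\ \ge\ \sum_{j=1}^t\Pr_{\mathcal B_j}[v_j\text{ receives }h_w].\tag{3}$$

**Step 3: each term is large on average.** Fix $j$. Condition on the agents assigned to the positions in $A_{j-1}$, on the *set* of agents assigned to $Q_j$, and on the orders that the agents in $A_{j-1}$ have in $\mathcal B_j$. These data define a $(j-1,n,n)$-tower $I$ with community $Q_j$.

Given the assignment, the distribution of those orders depends on the agents in $Q_j$ only through their set. Indeed, the orders are built from the default order and from uniform orders on blocks that contain all of $H_{Q_j}$. So, after conditioning, $(v_j,w)$ is still a uniform ordered pair of distinct members of $Q_j$.

In $\mathcal B_j$, agent $v_j$ ranks $h_w$ first. By Section A.1, the rest of her order does not affect her chance of receiving it. All other members of $Q_j$, including $w$, rank $H_{Q_j}$ first in independent uniform orders. The conditional probability that $v_j$ receives $h_w$ is therefore the quantity $q$ of the instance $I$. Since $S\le\beta$ on $I$, Lemma 1(b) shows that it is at least $\frac12(\frac1\beta-\frac1n)$.

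Take expectations in (3) and sum over the $m$ positions $w$. The mean of $S$ over the random tower is at least $\frac{mt}2(\frac1\beta-\frac1n)$, so some tower has at least this value. ∎

### A.3 Proof of Theorem 2

Put $t=d-2$ and restrict the mechanism to a population of $(d-1)n\ge1+t(n-1)+n$ agents. There are finitely many $(j,n,n)$-towers with $0\le j\le t$ on this population. Take one with the largest $S$, and write this value as $\lambda n$, where $0<\lambda\le1$.

Theorem 1 with $m=n$ and $\beta=\lambda n$ gives $\lambda\ge\frac t{2n}(\frac1\lambda-1)$, that is,

$$\lambda^2\ge\frac t{2n}(1-\lambda).$$

Either $\lambda\ge\frac12$, or this inequality gives $\lambda^2\ge t/(4n)$. Hence $S\ge\frac12\min\{n,\sqrt{nt}\}$, and Lemma 1(a) gives the bound on $R$. Since $\lambda\le1$, the same inequality gives $1-\lambda\le2n/t$, which is the bound on $n-S$. ∎

### A.4 Proof of Corollary 1

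If for every $m\ge2$ some star of size $m$ has $S\ge m/2$, take $b=1$ and $\delta=\frac12$. Otherwise there is an $n$ such that every star of size $n$ has $S<n/2$. Theorem 1 with $t=1$ and $\beta=n/2$ then gives the claim with $b=n$ and $\delta=1/(2n)$.

Now let the mechanism be deterministic and anonymous. If no member ever swaps in any star, take $b=1$. Otherwise there is a star with community $Q$, and a realization of the orders, in which a member $v$ receives the house of another member $u$. Change the order of $v$ so that she ranks $h_u$ first and $h_v$ second. She still receives $h_u$, since otherwise reporting her old order would be profitable. Call this market $\mathcal B^*$.

Remove $u$, and let $v$ invite a new community $C$ of size $m$. In the order of every remaining agent of $\mathcal B^*$, replace $h_u$ by the block $H_C$. The result is an instance of depth 3 with $b=|Q|$ bystanders.

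Fix any realization of the members' orders and any $w\in C$. Apply Lemma 4 with $D=C$, $z=v_0$, and $\sigma$ equal to the order of $u$ with $h_u$ renamed $h_w$. The market $\mathcal B$ is $\mathcal B^*$ with $u$ renamed $w$, so by anonymity $v$ receives $h_w$ in it with probability one. Lemma 4 then forces $w$ to stay. Hence $S=m$. ∎
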